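\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\floatname{algorithm}{Procedure}

\begin{document}

\title{The Price of Choosing a Support Threshold for\\
Statistically Significant Frequent Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support threshold that is selected by looking at the data requires a
correction for the selection. The procedure of Kirsch et al.\ controls
the false discovery rate (FDR) by accepting a threshold only if the
number of frequent $k$-itemsets exceeds its expectation in a random
dataset by a factor proportional to the number of thresholds tried. We
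determine how far this factor can be reduced, for fixed $k\ge2$ and a
fixed FDR level, when the transactions are i.i.d.\ over $n$ arbitrarily
dependent items of known frequencies. On their doubling grid of
thresholds the factor needed in the worst case is $\Theta(\log\log n)$.
If all thresholds in their Poisson range are tried, it is
$\Omega(\sqrt{\log n})$, and $O(\sqrt{\log n})$ suffices under a sparsity
condition that our examples satisfy. Moreover, no procedure of any form
that controls the FDR can reliably detect an excess by a factor
$(\log n)^{1/2-\eta}$ in that range, for fixed $\eta>0$. If thresholds
below the Poisson range are also tried, the factor is
$(\log n)^{1-o(1)}$.
\end{abstract}

\section{Introduction}

Frequent itemset mining returns the sets of items that occur together in
at least $s$ transactions of a dataset. How many of them reflect a real
association depends on $s$, and a good value is rarely known in advance.

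Kirsch, Mitzenmacher, Pietracaprina, Pucci, Upfal and Vandin \cite{K}
proposed to let the data choose. They identify a range $s\ge s_{\min}$ in
which the number of frequent $k$-itemsets of a random dataset is nearly
Poisson, and they try $h$ thresholds in this range, where $h$ is roughly
the logarithm of the largest support of an item. To keep the False
Discovery Rate (FDR) \cite{BH95} below $\beta$, they accept a threshold
only if the observed number of frequent itemsets is at least $h/\beta$
times the expected number.

For a threshold fixed in advance, the multiplier $1/\beta$ would do. The
extra factor $h$ comes from a union bound over nested families of
itemsets, so one may suspect that it is an artifact. Indeed, the
Benjamini--Hochberg procedure scans all cutoffs for independent
$p$-values at no extra cost.

In this paper we show that the factor can be reduced a great deal but
cannot be removed, and we find its order of growth. The answer also
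reveals a second role for $s_{\min}$. On sparse data, staying in the
Poisson range reduces the price of scanning all thresholds to about its
square root.

\subsection{The model}

Throughout, $k\ge2$ and $\epsilon\in(0,1/4)$ are fixed and the number $n$
of items is large. We write $m=\binom nk$ and $\Lambda=\ln m$. A
\emph{configuration} consists of a number $t$ of transactions and item
frequencies $f_1,\dots,f_n\in(0,1)$. For an itemset $X$ let
\[
f_X=\prod_{i\in X}f_i,\qquad \mu_X=tf_X,\qquad
p_X(s)=\Pr(\Bin(t,f_X)\ge s).
\]
In the \emph{random dataset} of \cite{K}, each item $i$ enters each
transaction independently with probability $f_i$. Let $\hat S_X$ be the
support of $X$ in that dataset. The expected number of $k$-itemsets with
$\hat S_X\ge s$ is $\lambda_s=\sum_{|X|=k}p_X(s)$. The Chen--Stein bound
on the distance of their number from a Poisson variable is
\begin{equation}\label{eq:b}
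b(s)=\sum_{X\cap Y\ne\emptyset}p_X(s)p_Y(s)
+\sum_{X\cap Y\ne\emptyset,\ X\ne Y}\Pr(\hat S_X\ge s,\ \hat S_Y\ge s),
\end{equation}
where the sums run over ordered pairs of $k$-itemsets. As in \cite{K},
$s_{\min}$ is the least $s\ge1$ with $b(s)\le\epsilon$. We call
$s\ge s_{\min}$ the \emph{Poisson range}.

The observed dataset consists of $t$ independent draws from a
\emph{source}, that is, a distribution $\pi$ on sets $T$ of items with
$\pi(i\in T)=f_i$ for all $i$. The items of a transaction may be
arbitrarily dependent. The frequencies are treated as known, as they are
in the FDR analysis of \cite{K}. A $k$-itemset $X$ is \emph{null} if
$\pi(T\supseteq X)\le f_X$. Equality is the null hypothesis that \cite{K}
attaches to $X$, and it holds for all null itemsets in our examples. A
source is \emph{$k$-wise independent} if $\pi(T\supseteq Y)=f_Y$ whenever
$|Y|\le k$.

A configuration is \emph{sparse} if $t\ge\Lambda^2$ and
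$f_X\le1/\Lambda$ for every $k$-itemset $X$. This includes the regime
$f_i=\Theta(1/n)$, $t=n^{\Theta(1)}$. All our examples are sparse.

\subsection{Testing many thresholds}

Let $S_X$ be the observed support of $X$. Let $Q_s$ be the number of
$k$-itemsets with $S_X\ge s$, and let $V_s$ be the number of null ones
among them, so that $\E[V_s]\le\lambda_s$. The FDR of a procedure is the
expected fraction of null itemsets in its output, where the fraction is
zero if the output is empty. Under a $k$-wise independent source, the FDR
is the probability of reporting anything.

\begin{algorithm}[h]
\caption{}\label{proc}
\begin{algorithmic}[1]
\REQUIRE Dataset, item frequencies, thresholds $G\subseteq\{1,\dots,t\}$,
multiplier $K$;
\FOR{$s\in G$ in increasing order}
\IF{$Q_s\ge K\lambda_s$}
\RETURN all $k$-itemsets of support at least $s$;
\ENDIF
\ENDFOR
\RETURN $\emptyset$;
\end{algorithmic}
\end{algorithm}

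The method of \cite{K} is Procedure~\ref{proc} on the \emph{doubling
grid} $\{s_{\min}\}\cup\{s_{\min}+2^j:1\le j<h\}$, with an additional
Poisson test on $Q_s$. Here $h=\lfloor\log_2(s_{\max}-s_{\min})\rfloor+1$
and $s_{\max}$ is the largest support of an item. The multiplier may vary
along the grid, and \cite[Theorem 6]{K} bounds the FDR by $\beta$ when
the multipliers satisfy $\sum_j1/K_j\le\beta$. Equal multipliers give
$K=h/\beta$.

\subsection{Our Results}

Fix $\beta\in(0,1)$. Table~\ref{tab} gives our bounds on the least $K$
for which Procedure~\ref{proc} has FDR at most $\beta$ on every source
with $n$ items. The upper bounds do not depend on $t$.

\begin{table}[h]
\begin{center}
\begin{tabular}{lll}
\hline
Thresholds tried & Necessary & Sufficient\\
\hline
doubling grid & $(1-o(1))(\log_2\ln n)/\ln\frac1{1-\beta}$
 & $(1+o(1))(\log_2\ln n)/\beta$\\
all $s\ge s_{\min}$ & $\Omega(\sqrt{\log n})$
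 & $O(\sqrt{\log n})$, for sparse configurations\\
all $s\ge1$ & $\Omega(\log n/\log\log n)$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}
\caption{The multiplier needed for FDR at most $\beta$. The lower bounds
are Theorems~\ref{thm:all} and~\ref{thm:lower}, and the upper bounds are
Theorems~\ref{thm:grid} and~\ref{thm:upper}.}\label{tab}
\end{table}

At $\beta=0.05$, the leading constants in the first row differ by less
than three percent. In the examples behind that row $h=\Theta(\log n)$,
so there the factor of \cite{K} can be replaced by its logarithm and by
nothing of smaller order. The lower bounds in the first two rows remain
valid if the Poisson test is added, and if the frequencies are estimated
from the data.

The exponent $1/2$ is not a feature of Procedure~\ref{proc} alone. In
Theorem~\ref{thm:minimax} we construct, for any fixed $\eta>0$, a family
of sources with the following property. Each has a threshold in the
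Poisson range at which the non-null frequent itemsets outnumber the
expected null ones by a factor $(\log n)^{1/2-\eta}$. Yet every procedure
that controls the FDR reports nothing on one of these sources with
probability at least $1-\beta-o(1)$.

The price arises because itemsets have different null distributions. As
$s$ grows, the main contribution to $\lambda_s$ can pass from one class
of items to a smaller class of more frequent items, and each class gives
a fresh chance of a false alarm. In the Poisson range, the relevant
thresholds and log-odds of itemsets span a rectangle of area $O(\log n)$.
Each change of class uses a subrectangle of constant area, and these
subrectangles lie along a monotone staircase. There is therefore room for
about $\sqrt{\log n}$ changes.

\subsection{Related Work}

Multiplicity corrections in pattern mining are surveyed in \cite{HW}.
The methods of \cite{HPG,LZW} correct the $p$-values of individual
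patterns. Riondato and Vandin \cite{RV} compute a support threshold, but
for a different null hypothesis, namely that the probability of an
itemset is below a given value. We know of no earlier improvement of the
factor $h$, and of no lower bound for it.

Procedure~\ref{proc} applies one cutoff to statistics with unequal null
distributions and calibrates it by their average. It is thus a form of
Heyse's procedure \cite{Heyse} and of the multi-weighted procedures of
Roquain and van de Wiel \cite{RW}. Such procedures can exceed their
nominal level, and \cite{RW,DDR} correct them for independent tests. Our
examples need a correction that grows with $n$.

For $p$-values with an arbitrary joint law, the logarithmic correction of
Benjamini and Yekutieli \cite{BY01} is tight \cite{GR}. Recently,
Dobriban \cite{Dob} and Lei \cite{Lei} showed that the
Benjamini--Hochberg procedure can exceed its level for correlated
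Gaussian tests. These results concern a common cutoff on $p$-values. They
do not give lower bounds for a common cutoff on supports in i.i.d.\
transactions.

Several of our tools are known. The sum of maximal weights in
Lemma~\ref{lem:gamma} bounds the FDR of independent tests in
\cite[Theorem 3.1]{DDR}, and in universal coding it is Shtarkov's sum
\cite{Sht}. What is new is its size in the Poisson range. The proof of
Theorem~\ref{thm:upper} uses the telescoping argument of \cite{BY01}, the
positive dependence of Poisson counts as in \cite{BDR}, and Su's passage
from a bound on the null statistics to a bound on the FDR \cite{Su}. The
blocks in Theorem~\ref{thm:lower} are the usual polynomial designs
\cite{NW}. Theorem~\ref{thm:minimax} uses the mixture method familiar
from lower bounds for adaptive tests \cite{Spo}.

\subsection{Organization of the Paper}

Section~\ref{sec:lower} constructs the examples and proves the lower
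bounds. Section~\ref{sec:upper} proves the upper bounds.
Section~\ref{sec:concl} lists what remains open.

\section{Lower Bound Results}\label{sec:lower}

We use the following standard facts.
\begin{itemize}
\item A binomial or Poisson variable with integer mean is at least its
mean with probability at least $1/2$ \cite{JS}.
\item Multinomial counts are negatively associated, as are the membership
indicators of a uniform subset of given size, and unions of independent
families of these kinds. Events that depend on disjoint sets of
negatively associated variables, and are all increasing or all
decreasing, satisfy $\Pr(\bigcap A_i)\le\prod\Pr(A_i)$ \cite{JP}.
\item If $Np=o(1)$ and $s^2=o(N)$, then
\begin{equation}\label{eq:tail}
\Pr(\Bin(N,p)\ge s)=(1+o(1))(Np)^s/s!,
\end{equation}
since the left side lies between $\binom Nsp^s(1-p)^N$ and
$\binom Nsp^s$.
\end{itemize}

To build a source we choose its long transactions first, and then use
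short transactions to restore $k$-wise independence.

\begin{lemma}\label{lem:complete}
Suppose $\sum_if_i\le1/2$. Let $\nu$ be a nonnegative measure on sets of
more than $k$ items, with $\nu(T\supseteq X)\le f_X$ for every
$k$-itemset $X$. Then some $k$-wise independent source $\pi$ agrees with
$\nu$ on sets of more than $k$ items. It satisfies $\pi(T=Y)\ge f_Y/2$
whenever $|Y|<k$.
\end{lemma}
\begin{proof}
For $|Y|=k,k-1,\dots,0$ in turn, set $\pi(T=Y)$ equal to $f_Y$ minus the
mass of the proper supersets of $Y$. For $|Y|=k$ this is nonnegative by
assumption. For $|Y|<k$ the subtracted mass is at most
$\sum_{i\notin Y}f_{Y\cup\{i\}}\le f_Y/2$. By construction
$\pi(T\supseteq Y)=f_Y$ for $|Y|\le k$, and $Y=\emptyset$ shows that the
total mass is $1$.
\end{proof}

We begin with the easiest case, in which all thresholds may be tried.

\begin{theorem}\label{thm:all}
There is $c=c(k)>0$ such that, for large $n$ and $2\le K\le\ln n$, some
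sparse configuration and $k$-wise independent source satisfy
\[
\Pr(Q_s\ge K\lambda_s\text{ for some }s\le t)
\ge1-\exp\left(-\frac{c\ln n}{K\ln\ln n}\right).
\]
\end{theorem}
\begin{proof}
Let $R=(\ln n)^{k+2}$ and $J=\lfloor\ln n/(2\ln R)\rfloor$. Split the
items into classes $C_1,\dots,C_J$ of sizes $n_j=(1+o(1))nR^{1-j}$. Give
the items of $C_j$ frequency $\varphi_j=j/(4n)$, and let $t=n(4n)^k$. The
configuration is sparse and $\sum_if_i\le1/2$. An itemset whose items lie
in classes $j_1,\dots,j_k$ has $\mu_X=nj_1\cdots j_k$.

The point masses of $\Bin(t,\varphi_j^k)$ are $O(n^{-1/2})$, so we can
choose $s_j$ with
\[
\frac1{4K}\le\Pr(\Bin(t,\varphi_j^k)\ge s_j)\le\frac1{2K}.
\]
Necessarily $s_j>nj^k$. Consider the itemsets not contained in $C_j$. If
$j_1+\dots+j_k\le kj$, then $j_1\cdots j_k\le j^k-1$ by the
arithmetic--geometric mean inequality, and a Chernoff bound gives
$p_X(s_j)\le\exp(-n/(3J^k))$. The number of itemsets with
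$j_1+\dots+j_k>kj$ is $O(J^kn_j^k/R)=O(n_j^k/\ln^2n)$. Hence
$\lambda_{s_j}\le\binom{n_j}k/K$.

Apply Lemma~\ref{lem:complete} to the measure that gives each set $C_j$
mass $\varphi_j^k$. If $C_j$ is drawn at least $s_j$ times, then
$Q_{s_j}\ge\binom{n_j}k\ge K\lambda_{s_j}$. By negative association, this
fails for all $j$ with probability at most $\exp(-J/(4K))$.
\end{proof}

\subsection{A hard configuration for the Poisson range}

In the last example, the itemsets of $C_{j+1}$ are almost certainly
frequent at threshold $s_j$. This cannot happen in the Poisson range,
where $p_X(s)\le\sqrt\epsilon$ for all $X$. The classes must now take
turns in dominating $\lambda_s$ while all of them are in their tails.

Put
\[
\sigma=\lfloor\ln n/\ln\ln n\rfloor,\qquad\delta=1/(100k).
\]
Both $\sigma^\sigma$ and $\sigma!$ are $n^{1-o(1)}$, and
$e^\sigma=n^{o(1)}$. A \emph{ladder} consists of a number $\omega\ge1$
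and integers $\sigma\le s_1<\dots<s_J\le(1+\delta)\sigma$ such that
\[
\sum_{j<J}\frac{2\omega}{s_{j+1}-s_j}\le\delta\ln\sigma.
\]
For large $n$, the following are ladders:
\begin{align}
s_j&=\sigma+2^j,& J&=\lfloor\log_2(\delta\sigma)\rfloor,&
\omega&=\tfrac\delta2\ln\sigma;\label{eq:lad1}\\
s_j&=\sigma+j\bigl\lceil\sqrt{\sigma/\ln\sigma}\,\bigr\rceil,&
J&=\bigl\lfloor\tfrac\delta2\sqrt{\sigma\ln\sigma}\bigr\rfloor,&
\omega&=1.\label{eq:lad2}
\end{align}
The first has $J=(1-o(1))\log_2\ln n$, and the second has
$J=\Theta(\sqrt{\ln n})$.

Given a ladder, set $z_1=a_1=0$ and
\[
z_{j+1}-z_j=\frac{2\omega}{s_{j+1}-s_j},\qquad
a_{j+1}-a_j=(z_{j+1}-z_j)\,\frac{s_j+s_{j+1}}2 .
\]
Split the $n$ items into classes $C_1,\dots,C_J$ whose sizes $n_j$ are
proportional to $e^{-a_j}$, up to rounding. Give the items of $C_j$
frequency $\varphi_j=e^{z_j}/(4n)$. The definitions give
$z_j\le\delta\ln\sigma$, $\sigma z_j\le a_j\le(1+\delta)\sigma z_j$ and
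$a_{j+1}-a_j\ge2/\delta$. Therefore
\begin{equation}\label{eq:sizes}
n_j\ge n^{1-2\delta},\qquad
\frac1{4n}\le\varphi_j\le\frac{\sigma^\delta}{4n},\qquad
\sum_if_i\le\frac{1+o(1)}4\sum_je^{-a_j/2}\le\frac12 .
\end{equation}
It remains to choose $t$. Write $\mu_j=t\varphi_j^k$ and
$p_j=\Pr(\Bin(t,\varphi_j^k)\ge s_j)$. All error terms below are uniform
in $j$.

\begin{lemma}\label{lem:config}
For large $n$ and every ladder, there is $t=n^{k-o(1)}$ such that the
configuration is sparse and the following hold.
\begin{enumerate}
\item[(i)] $s_{\min}=\sigma$.
\item[(ii)] $\sigma^{5/4-k}\le\mu_j\le\sigma^{-1/5}$ and
$n^{1/5}\le\lambda_{s_j}\le n^{4/5}$.
\item[(iii)] $\binom{n_j}kp_j\ge(1-o(1))\tanh^k(\omega/2)\,\lambda_{s_j}$.
\item[(iv)] If each frequency is multiplied by a factor within $n^{-1/3}$
of $1$, then $s_{\min}$ is unchanged and each $\lambda_{s_j}$ changes by
a factor $1+o(1/\ln n)$.
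\end{enumerate}
\end{lemma}
\begin{proof}
Consider the integers $t$ for which $\mu_1=\sigma^{-\gamma}$ with
$k-7/4\le\gamma\le k-5/4$. They all have $t=n^{k-o(1)}$ and give sparse
configurations. By \eqref{eq:sizes}, every $k$-itemset has
$\sigma^{-\gamma}\le\mu_X\le\sigma^{0.01-\gamma}\le\sigma^{-1/5}$. So
\eqref{eq:tail} applies, and gives
\begin{equation}\label{eq:px}
n^{-1-\gamma-o(1)}\le p_X(\sigma)\le n^{-0.99-\gamma+o(1)},\qquad
p_X(s_j)\ge n^{-(1+\gamma)(1+\delta)-o(1)}.
\end{equation}
Summing over $X$ gives
$n^{0.24-o(1)}\le\lambda_{s_j}\le n^{0.76+o(1)}$. This proves (ii).

For (iii), let $s=s_j$. We have
\[
\lambda_s\le\frac{t^s}{s!\,k!}\Bigl(\sum_{i=1}^Jn_i\varphi_i^s\Bigr)^k,
\qquad
\binom{n_j}kp_j=(1+o(1))\frac{t^s}{s!\,k!}\,(n_j\varphi_j^s)^k .
\]
Up to factors $1+o(1)$, the terms $n_i\varphi_i^s$ are proportional to
$\exp(sz_i-a_i)$. From $i$ to $i+1$ the exponent changes by
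\[
\frac{2\omega}{s_{i+1}-s_i}\Bigl(s_j-\frac{s_i+s_{i+1}}2\Bigr),
\]
which is at least $\omega$ for $i<j$ and at most $-\omega$ for $i\ge j$.
Since $1+2\sum_{r\ge1}e^{-r\omega}=1/\tanh(\omega/2)$, (iii) follows.

We now select $t$ to obtain (i). Let $X\ne Y$ be $k$-itemsets and let
$x=\sigma^{0.99+\gamma}$. Since $x\mu_X,x\mu_Y\le\sigma$ and
$tf_{X\cup Y}\le n^{-1+o(1)}$,
\[
\E\bigl[x^{\hat S_X+\hat S_Y}\bigr]
=\bigl(1+(x-1)(f_X+f_Y)+(x-1)^2f_{X\cup Y}\bigr)^t\le e^{2\sigma+o(1)}.
\]
Markov's inequality gives
$\Pr(\hat S_X\ge\sigma,\hat S_Y\ge\sigma)\le n^{-2(0.99+\gamma)+o(1)}$.
There are $\Theta(n^{2k-1})$ intersecting pairs. Together with
\eqref{eq:px}, this shows that $b(\sigma)\le n^{-0.48+o(1)}$ for the
smallest $t$ in our range, and $b(\sigma)\ge n^{0.5-o(1)}$ for the
largest. Choose the largest $t$ in the range with
$b(\sigma)\le\epsilon/2$.

Each term of $b(s)$ is the probability that two itemsets have support at
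least $s$, in one random dataset or in two independent ones. This event
is increasing. When it occurs, it has a witness consisting of at most
$2ks$ item occurrences in at most $2s$ transactions. Deleting a random
transaction from each dataset shows that passing from $t+1$ to $t$
multiplies $b(\sigma)$ by at least $1-2\sigma/t$. Hence
$b(\sigma)=(1-o(1))\epsilon/2$. Next, for any $X,Y$, possibly equal,
summing over the transactions that might contain $X$ gives
\begin{equation}\label{eq:step}
s\,\Pr(\hat S_X\ge s,\ \hat S_Y\ge s)
\le\E\bigl[\hat S_X\mathbf 1\{\hat S_X\ge s,\ \hat S_Y\ge s\}\bigr]
\le\mu_X\Pr(\hat S_X\ge s-1,\ \hat S_Y\ge s-1).
\end{equation}
As $\mu_X\le1$, we get $b(\sigma-1)\ge\sigma b(\sigma)\to\infty$. Since
$b$ is nonincreasing, (i) follows.

Finally, deleting each item occurrence independently with probability
$O(n^{-1/3})$ destroys a given witness with probability
$O(\sigma n^{-1/3})$, for $s\le2\sigma$. By monotonicity in the
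frequencies, the perturbation in (iv) therefore changes $b(\sigma-1)$,
$b(\sigma)$ and $\lambda_{s_j}$ by factors $1+O(\sigma n^{-1/3})$. This
proves (iv).
\end{proof}

\begin{theorem}\label{thm:lower}
For all large $n$ the following hold.
\begin{enumerate}
\item[(a)] Let $J=(1-o(1))\log_2\ln n$ be as in \eqref{eq:lad1}, and let
$K_1,\dots,K_J\in[2,\ln^2n]$. Some sparse configuration and $k$-wise
independent source satisfy
\[
\Pr\bigl(Q_s\ge K_j\lambda_s\text{ for some }s=s_{\min}+2^j,\ 1\le j\le J\bigr)
\ge1-\exp\Bigl(-(1-o(1))\sum_{j=1}^J\frac1{K_j}\Bigr).
\]
\item[(b)] Let $K\in[2,\ln^2n]$. Some sparse configuration and $k$-wise
independent source satisfy
\[
\Pr\bigl(Q_s\ge K\lambda_s\text{ for some }s_{\min}\le s\le t\bigr)
\ge1-\exp\bigl(-c\sqrt{\ln n}/K\bigr),
\]
where $c=c(k)>0$.
\end{enumerate}
Both bounds still hold if we also require
$\Pr(\Poi(\lambda_s)\ge Q_s)\le\exp(-n^{1/6})$. They hold up to an
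additive $o(1)$ if $s_{\min}$ and $\lambda_s$ are computed from the
empirical item frequencies.
\end{theorem}
\begin{proof}
Use ladder \eqref{eq:lad1} for (a), and ladder \eqref{eq:lad2} with all
$K_j=K$ for (b). Let $M_j$ be the least integer with
$\binom{M_j}k\ge(1+1/\ln n)K_j\lambda_{s_j}$. By
Lemma~\ref{lem:config}(ii), $M_j\to\infty$ and $M_j\le n^{2/5+o(1)}$. In
particular $\binom{M_j}k=(1+o(1))K_j\lambda_{s_j}$.

Let $q$ be the largest prime not exceeding $n_j/M_j$. By the prime number
theorem and \eqref{eq:sizes}, $q=(1-o(1))n_j/M_j>M_j$. Identify $M_jq$
items of $C_j$ with $A\times\mathbb F_q$, where $A\subseteq\mathbb F_q$
has $M_j$ elements. The \emph{blocks} of $C_j$ are the graphs over $A$ of
the $q^k$ polynomials of degree less than $k$. Each block has $M_j$
items, and no $k$-itemset lies in two blocks. Give every block of $C_j$
mass $\varphi_j^k$, for each $j$, and complete this measure to a $k$-wise
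independent source by Lemma~\ref{lem:complete}.

A given block of $C_j$ is drawn at least $s_j$ times with probability
$p_j$, and in that case $Q_{s_j}\ge(1+1/\ln n)K_j\lambda_{s_j}$. By
Lemma~\ref{lem:config}(iii), these probabilities, summed over the blocks
of $C_j$, amount to
\[
q^kp_j=(1-o(1))\frac{\binom{n_j}kp_j}{\binom{M_j}k}
\ge(1-o(1))\frac{\tanh^k(\omega/2)}{K_j}.
\]
By negative association, no block reaches its threshold with probability
at most
\[
\exp\Bigl(-(1-o(1))\tanh^k(\omega/2)\sum_j1/K_j\Bigr).
\]
This gives (a), where $\omega\to\infty$, and (b), where
$J=\Theta(\sqrt{\ln n})$.

When $Q_s\ge2\lambda_s$, the Poisson $p$-value is at most
$\exp(-\lambda_s/3)$, and $\lambda_{s_j}\ge n^{1/5}$. Finally,
$tf_i\ge n^{1-o(1)}$ for every item. By a Chernoff bound, with
probability $1-o(1)$ all empirical frequencies have relative error at
most $n^{-1/3}$. Lemma~\ref{lem:config}(iv) and the spare factor
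$1+1/\ln n$ then give the last claim.
\end{proof}

In particular, scanning the whole Poisson range with
$K=o(\sqrt{\log n})$ has worst-case FDR tending to $1$.

\subsection{A lower bound for arbitrary procedures}

Theorem~\ref{thm:lower} leaves open whether a procedure that examines the
whole dataset could tell a spurious excess from a real one. The next
theorem shows that this cannot improve the exponent $1/2$.

\begin{theorem}\label{thm:minimax}
Fix $\eta\in(0,1/2)$ and $\beta\in(0,1)$. For large $n$, there are a
sparse configuration, thresholds $s_1,\dots,s_J\ge s_{\min}$ with
$\lambda_{s_j}\ge n^{1/5}$, and sources $\pi_0,\pi_1,\dots,\pi_J$ for this
configuration, with $\pi_0$ $k$-wise independent, such that the following
hold.
\begin{enumerate}
\item[(a)] Under $\pi_j$, $j\ge1$, with probability $1-o(1)$ at least
$(\ln n)^{1/2-\eta}\lambda_{s_j}$ non-null $k$-itemsets have support at
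least $s_j$.
\item[(b)] Any procedure, possibly randomized, whose FDR under $\pi_0$ is
at most $\beta$ reports nothing with probability at least $1-\beta-o(1)$
under some $\pi_j$, $j\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the configuration of ladder \eqref{eq:lad2}. Define $\kappa$ by
$(4/e)^\kappa=J^{1-\eta}$, so that $\kappa=\Theta(\ln\ln n)$. Let $\ell_j$
be the least integer with
\[
\psi_j:=\binom{\ell_j}k\Big/\binom{n_j}k\ \ge\ \mu_j/s_j .
\]
By Lemma~\ref{lem:config}(ii), $\sigma^{-k}\le\mu_j/s_j=o(1)$. Thus
$\ell_j\to\infty$, and both $\psi_j$ and $(\ell_j/n_j)^k$ are
$(1+o(1))\mu_j/s_j$. A transaction has \emph{type $j$} if it is an
$\ell_j$-subset of $C_j$.

For each $j$, spread mass $\kappa/t$ uniformly over the transactions of
type $j$. Those containing a given $k$-itemset $X\subseteq C_j$ receive
mass $\kappa\psi_j/t=(1+o(1))f_X\kappa/s_j\le f_X$. So
Lemma~\ref{lem:complete} yields a $k$-wise independent source $\pi_0$,
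and for such $X$,
\begin{equation}\label{eq:own}
\pi_0(T=X)=\varphi_j^k\bigl(1-(1+o(1))\kappa/s_j\bigr).
\end{equation}
Each singleton has mass at least $1/(8n)$, and the empty transaction has
mass $e_0\ge1/2$.

Obtain $\pi_j'$ from $\pi_0$ by doubling the mass of each transaction of
type $j$, at the expense of the empty transaction. This raises the
frequency of each item of $C_j$ by $\xi=\kappa\ell_j/(tn_j)=o(1/n)$.
Obtain $\pi_j$ from $\pi_j'$ by moving mass $\xi$ from each singleton of
$C_j$ to the empty transaction. Then $\pi_j$ has the prescribed
frequencies, and its non-null $k$-itemsets are exactly those inside
$C_j$. Let $N_j$ be the number of transactions of type $j$ in the
dataset.

\emph{Proof of (a).} Write $s=s_j$. Under $\pi_j$, we have
$|N_j-2\kappa|\le\kappa^{2/3}$ with probability $1-o(1)$. Condition on
such a value $N_j=x$. For a $k$-itemset $X\subseteq C_j$, write
$S_X=B_X+U_X$, where $B_X\sim\Bin(x,\psi_j)$ counts the transactions of
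type $j$ that contain $X$, and $U_X$ counts the transactions equal to
$X$. The families $(B_X)$ and $(U_X)$ are independent. By \eqref{eq:own},
$U_X$ is binomial with mean $\mu_j(1-(1+o(1))\kappa/s)$. Since
$x^2=o(s)$, \eqref{eq:tail} gives, uniformly for $0\le i\le x$,
\begin{equation}\label{eq:U}
\Pr(U_X\ge s-i)=p_j\,(s/\mu_j)^i\,e^{-\kappa+o(\kappa)}.
\end{equation}
Averaging over $i=B_X$,
\[
\Pr(S_X\ge s)=p_j\,e^{-\kappa+o(\kappa)}(1-\psi_j+\psi_js/\mu_j)^x
=p_j\,e^{-\kappa+o(\kappa)}(2+o(1))^x=p_jJ^{1-\eta+o(1)}.
\]
Let $W$ be the number of $k$-itemsets $X\subseteq C_j$ with $S_X\ge s$.
By Lemma~\ref{lem:config}(iii),
$\E[W]\ge(\ln n)^{(1-\eta)/2-o(1)}\lambda_s$.

For disjoint $X,Y$, the events $S_X\ge s$ and $S_Y\ge s$ are increasing
in disjoint sets of negatively associated variables. These variables are
the membership indicators of the $x$ transactions of type $j$ and the
multinomial counts $U$. So the two events have nonpositive covariance.
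For intersecting $X\ne Y$, negative association and \eqref{eq:U} bound
their joint probability by $\Pr(U_X\ge s-x)^2\le p_j^2n^{o(1)}$. Such
pairs form a fraction $O(1/n_j)$ of all pairs. Hence
\[
\mathrm{Var}(W)\le\E[W]+\E[W]^2\,n^{o(1)}/n_j=o(\E[W]^2),
\]
and Chebyshev's inequality proves (a).

\emph{Proof of (b).} First,
\[
t\,\chi^2(\pi_j\,\|\,\pi_j')\le t\bigl(8n\,n_j\xi^2+3(n_j\xi)^2\bigr)
\le11\,\kappa^2(\ell_j/n_j)^2\,n^2/t .
\]
For $k\ge3$ this is $o(1)$ because $t=n^{k-o(1)}$. For $k=2$ we have
$(\ell_j/n_j)^2=O(t\varphi_j^2/\sigma)$, so it is
$O(\kappa^2\sigma^{2\delta-1})=o(1)$. Relative entropy is additive and is
at most $\chi^2$. By Pinsker's inequality, the laws of the dataset under
$\pi_j$ and $\pi_j'$ are at variation distance $o(1)$.

Now draw $j$ uniformly from $\{1,\dots,J\}$ and draw the whole dataset
from $\pi_j'$. If $N_0$ denotes the number of empty transactions, the
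likelihood ratio of this mixture with respect to sampling from $\pi_0$ is
\[
\mathcal L=\Bigl(1-\frac\kappa{te_0}\Bigr)^{N_0}\cdot
\frac1J\sum_{j=1}^J2^{N_j}.
\]
Under $\pi_0$, with probability $1-o(1)$ we have
$|N_0-te_0|\le t^{2/3}$, and then the first factor is
$(1+o(1))e^{-\kappa}$. The vector $(N_1,\dots,N_J)$ is within variation
distance $t(J\kappa/t)^2=o(1)$ of a vector of independent $\Poi(\kappa)$
variables. For $N\sim\Poi(\kappa)$, the variable
$2^Ne^{-\kappa}\mathbf 1\{N\le2\kappa+\kappa^{2/3}\}$ has mean
$\Pr(\Poi(2\kappa)\le2\kappa+\kappa^{2/3})=1-o(1)$ and is at most
$J^{1-\eta+o(1)}$. The average of $J$ independent copies therefore has
variance at most $J^{-\eta+o(1)}$.

It follows that $\mathcal L\ge1-o(1)$ with probability $1-o(1)$ under
$\pi_0$. The variation distance between the mixture and sampling from
$\pi_0$, which equals $\E[\max(1-\mathcal L,0)]$, is thus $o(1)$. Under
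$\pi_0$ the procedure reports nothing with probability at least
$1-\beta$. The same holds up to $o(1)$ on average over
$\pi_1,\dots,\pi_J$, and hence for one of them.
\end{proof}

\section{Procedures with smaller multipliers}\label{sec:upper}

We now consider an arbitrary configuration and source, and write
$\sigma=s_{\min}$. The only property of the Poisson range that we need
comes from the terms $X=Y$ in \eqref{eq:b}:
\begin{equation}\label{eq:diag}
\sum_Xp_X(\sigma)^2\le\epsilon<1/4 .
\end{equation}
It implies $p_X(\sigma)<1/2$, and hence $\mu_X<\sigma$, for all $X$. We
also use the standard fact that binomial tails are log-concave in $s$.

\subsection{The geometry of the Poisson range}

Let $u$ be the largest integer $u\le2\sigma$ with $\lambda_u\ge1/m$, and
let $D=u-\sigma$. Thresholds above $u$ cost little.

\begin{lemma}\label{lem:far}
For $1\le L\le m$, at most $\log_2L$ thresholds $s>u$ have
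$\lambda_s>1/L$.
\end{lemma}
\begin{proof}
If $u<2\sigma$, there are none. Otherwise, log-concavity gives
$p_X(2\sigma)\le p_X(\sigma)^2$, so $\lambda_{2\sigma}\le1$ by
\eqref{eq:diag}. Inequality \eqref{eq:step} holds in any configuration,
and with $Y=X$ it gives $p_X(s)\le p_X(s-1)/2$ for $s>2\sigma$. Hence
$\lambda_{2\sigma+i}\le2^{-i}$.
\end{proof}

On $[\sigma,u]$, let $w_X(s)=p_X(s)/\lambda_s$ be the share of $X$ in
$\lambda_s$. Thus $\sum_Xw_X(s)=1$ for each $s$.

\begin{lemma}\label{lem:gamma}
Suppose $D\ge0$. Then
\begin{enumerate}
\item[(i)] $\lambda_{\sigma+d}\ge\frac12e^{-14}\lambda_\sigma$ for all
integers $0\le d\le D/\Lambda$;
\item[(ii)] $\Gamma:=\sum_X\max_{\sigma\le s\le u}w_X(s)
\le2e\lceil\sqrt{12\Lambda}\,\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial for $D=0$, so let $D\ge1$. Then $\sigma<u\le t$.
Put $\rho=\sigma/t$ and $v=t\rho(1-\rho)$, and note that
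$D\le\min(\sigma,t-\sigma)\le2v$. For $y\ge0$, let $P_y(s)=\Pr(S\ge s)$,
where $S$ is binomial with $t$ trials and success odds
$e^{-y}\rho/(1-\rho)$. Since $\mu_X<\sigma$, we have $p_X=P_{y_X}$ for
some $y_X>0$.

For $s\le s'\le t$, differentiation gives
\[
-\frac d{dy}\ln\frac{P_y(s')}{P_y(s)}=\E[S\mid S\ge s']-\E[S\mid S\ge s].
\]
The right side is nonnegative. It is at most $s'-s$, because
$\E[S\mid S\ge s]-s=\sum_{i\ge1}P_y(s+i)/P_y(s)$ is nonincreasing in $s$
by log-concavity. Hence, for $y\le y'$,
\begin{equation}\label{eq:cross}
1\le\frac{P_y(s')/P_y(s)}{P_{y'}(s')/P_{y'}(s)}\le e^{(y'-y)(s'-s)} .
\end{equation}

Call $X$ \emph{active} if $p_X(\sigma)\ge m^{-3}$. We claim that
\begin{equation}\label{eq:area}
Dy_X\le12\Lambda\quad\text{for every active }X.
\end{equation}
Since $P_0(u)\ge\lambda_u/m$, Bernstein's inequality gives
\[
m^{-2}\le P_0(u)\le\exp\Bigl(-\frac{D^2}{2v+2D/3}\Bigr)
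\le\exp\Bigl(-\frac{D^2}{4v}\Bigr),
\]
so $D^2\le8v\Lambda$. Next, let $g(y)=\sigma y+t\ln(1-\rho+\rho e^{-y})$.
On the event $S\ge\sigma$, the likelihood ratio of parameter $y$ to
parameter $0$ is at most $e^{-g(y)}$, so $P_y(\sigma)\le e^{-g(y)}$. We
have $g(0)=g'(0)=0$ and $g''(y)\ge ve^{-y}$. For $y=y_X$ with $X$ active,
this gives
\[
3\Lambda\ge g(y)\ge v(y-1+e^{-y})\ge\frac{vy^2}{2+y}.
\]
If $y\le2$, then $y^2\le12\Lambda/v$ and $Dy\le\sqrt{96}\,\Lambda$. If
$y>2$, then $y\le6\Lambda/v$ and $Dy\le2vy\le12\Lambda$. This proves
\eqref{eq:area}.

For (i), let $X$ be active. By \eqref{eq:cross}, \eqref{eq:area} and the
log-concavity of $P_0$,
\[
\frac{p_X(\sigma+d)}{p_X(\sigma)}
\ge e^{-dy_X}\frac{P_0(\sigma+d)}{P_0(\sigma)}
\ge e^{-12}\Bigl(\frac{P_0(u)}{P_0(\sigma)}\Bigr)^{d/D}\ge e^{-14}.
\]
The inactive itemsets contribute at most $m^{-2}\le\lambda_\sigma/2$ to
$\lambda_\sigma$, and (i) follows.

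For (ii), the inactive itemsets contribute at most $1/m$ to $\Gamma$. For
active $X$, let $s(X)$ be the smallest maximizer of $w_X$ on
$[\sigma,u]$. By the left inequality in \eqref{eq:cross}, $s(X)$ is a
nonincreasing function of $y_X$. The points $(s(X),y_X)$ thus form a
monotone chain in the rectangle $[\sigma,u]\times[0,12\Lambda/D]$. Let
$r=\lceil\sqrt{12\Lambda}\,\rceil$ and cut the rectangle into $r\times r$
equal cells. Each cell has area at most $1$, and the chain meets at most
$2r-1$ cells.

Fix an itemset $Y$ in an occupied cell. For every $X$ in that cell,
\eqref{eq:cross} and the definition of $s(Y)$ give
\[
\frac{w_X(s(X))}{w_X(s(Y))}\le e\,\frac{w_Y(s(X))}{w_Y(s(Y))}\le e .
\]
So the cell contributes at most $e\sum_Xw_X(s(Y))=e$. Altogether,
$\Gamma\le1/m+e(2r-1)\le2er$.
\end{proof}

\subsection{Scanning the doubling grid, or all thresholds}

\begin{theorem}\label{thm:grid}
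Let $2\le K\le m$. For every configuration and source, the FDR of
Procedure~\ref{proc} is at most $(\log_2\Lambda+\log_2K+C)/K$ on the
doubling grid, where $C$ is an absolute constant. For an arbitrary set of
thresholds it is at most $(4\log_2m+3)/K$. In particular, for fixed
$\beta$, a multiplier $K=(1+o(1))(\log_2\ln n)/\beta$ suffices on the
doubling grid.
\end{theorem}
\begin{proof}
If threshold $s$ is chosen, the fraction of null itemsets in the output
is at most $V_s/(K\lambda_s)$. Hence the thresholds in an interval
$[s',s'']$ contribute at most
$\E[V_{s'}]/(K\lambda_{s''})\le\lambda_{s'}/(K\lambda_{s''})$ to the FDR.
In particular, a single threshold contributes at most $1/K$. Also, all
thresholds $s\ge s'$ together contribute at most
$\Pr(V_{s'}\ge1)\le\lambda_{s'}$.

On the doubling grid, the thresholds in $[\sigma,\sigma+D/\Lambda]$
contribute $O(1/K)$ by Lemma~\ref{lem:gamma}(i). At most
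$\log_2\Lambda+1$ grid points lie in $(\sigma+D/\Lambda,\sigma+D]$. (Both
intervals are empty if $D<0$.) By Lemma~\ref{lem:far}, at most $\log_2K$
thresholds above $u$ have $\lambda_s>1/K$, and the others together
contribute at most $1/K$. Summing gives the first bound.

For the second bound, split the thresholds with $\lambda_s\ge1/m$ into at
most $2\log_2m+1$ intervals, on each of which $\lambda_s$ varies by a
factor of at most $2$. Each contributes at most $2/K$, and the remaining
thresholds contribute at most $1/m\le1/K$.
\end{proof}

\subsection{Scanning the whole Poisson range}

\begin{theorem}\label{thm:upper}
There are absolute constants $C,C'$ such that the following holds for
large $n$. For every sparse configuration, every source and
$1\le L\le m$,
\begin{equation}\label{eq:max}
\Pr\bigl(V_s\ge L\lambda_s\text{ for some }s_{\min}\le s\le t\bigr)
\le\frac{C(\sqrt\Lambda+\ln L)}L .
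\end{equation}
Consequently, for fixed $\beta$ and large $n$, on sparse configurations
Procedure~\ref{proc} with $G=\{s_{\min},\dots,t\}$ and
$K=C'\sqrt\Lambda\,\ln(e/\beta)/\beta$ has FDR at most $\beta$.
\end{theorem}
\begin{proof}
The thresholds above $u$ contribute at most $(\log_2L+1)/L$ to
\eqref{eq:max}. Indeed, Markov's inequality applies to each of the at
most $\log_2L$ thresholds of Lemma~\ref{lem:far}, and the others require
$V_s\ge1$ at the first $s$ with $\lambda_s\le1/L$.

We may now assume $D\ge0$. For $\sigma\le s\le u$, let $E_s$ be the event
that $V_r\ge L\lambda_r$ for some $r\in[\sigma,s]$, and let
$E_{\sigma-1}=\emptyset$. Adding transactions preserves $E_s$. Let
$\Pr'$ refer to a dataset with a $\Poi(t)$ number of transactions from
the same source, with $\lambda_r$ unchanged. That number is at least $t$
with probability at least $1/2$, so $\Pr(E_u)\le2\Pr'(E_u)$.

Under $\Pr'$, the transactions that contain $X$ and those that do not
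form independent Poisson samples. Therefore $\Pr'(E_r\mid S_X=x)$ is
nondecreasing in $x$, and $\Pr'(E_r\mid S_X\ge s)$ is nondecreasing in
$s$. (Itemsets of probability zero can be ignored.) It follows that
\[
\sum_{s=\sigma}^u\Pr'(E_s\setminus E_{s-1}\mid S_X\ge s)
\le\sum_{s=\sigma}^u\bigl(\Pr'(E_s\mid S_X\ge s)
-\Pr'(E_{s-1}\mid S_X\ge s-1)\bigr)\le1 .
\]
On $E_s\setminus E_{s-1}$ we have $V_s\ge L\lambda_s$. Writing
$\tilde p_X(s)=\Pr(\Poi(\mu_X)\ge s)$, we obtain
\begin{equation}\label{eq:poi}
\Pr'(E_u)\le\sum_{X\text{ null}}\ \sum_{s=\sigma}^u
\frac{\Pr'(S_X\ge s)}{L\lambda_s}\,
\Pr'(E_s\setminus E_{s-1}\mid S_X\ge s)
\le\frac1L\sum_X\max_{\sigma\le s\le u}\frac{\tilde p_X(s)}{\lambda_s}.
\end{equation}

Sparsity is used only to compare $\tilde p_X$ with $p_X$. It says that
$\mu_X$ and $\sqrt t$ are both at most $t/\Lambda$, so Bernstein's
inequality gives
\[
\Pr\bigl(\Poi(\mu_X)\ge\mu_X+4\sqrt t\bigr)
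\le\exp\Bigl(-\frac{16t}{2\mu_X+8\sqrt t/3}\Bigr)\le m^{-2}.
\]
For integers $x\in[\mu_X,\mu_X+4\sqrt t]$,
\[
\frac{\Pr(\Poi(\mu_X)=x)}{\Pr(\Bin(t,f_X)=x)}
=\frac{\Pr(\Poi(t)=t)}{\Pr(\Poi(t-\mu_X)=t-x)}\le C_1
\]
for an absolute constant $C_1$. This is because $t-\mu_X\ge t/2$, so both
probabilities on the right are $\Theta(t^{-1/2})$ by Stirling's formula.
Since $\sigma>\mu_X$, we conclude that
$\tilde p_X(s)\le C_1p_X(s)+m^{-2}$ for $s\ge\sigma$. As
$\lambda_s\ge1/m$ on $[\sigma,u]$, the right side of \eqref{eq:poi} is at
most $(C_1\Gamma+1)/L$. Lemma~\ref{lem:gamma}(ii) now gives
\eqref{eq:max}, where we may take $C\ge1$.

For the last claim, let $A=2C\sqrt\Lambda$, and take $n$ so large that
$\ln K\le\sqrt\Lambda$. If a fraction at least $x>0$ of the output is
null, then $V_s\ge xK\lambda_s$ at the chosen threshold. By
\eqref{eq:max},
\[
\mathrm{FDR}\le\int_0^1\min\Bigl(1,\frac A{xK}\Bigr)\,dx
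=\frac AK\ln\frac{eK}A ,
\]
which is at most $\beta$ for $C'=8C$.
\end{proof}

With this multiplier, whenever some $s\ge s_{\min}$ has
$Q_s\ge K\lambda_s$, the procedure reports every $k$-itemset of support
at least $s$. On sparse configurations, an excess by a large enough
multiple of $\sqrt{\log n}$ is therefore always found. By
Theorem~\ref{thm:minimax}, no procedure that controls the FDR can promise
the same for an excess of $(\log n)^{1/2-\eta}$.

\section{Conclusions}\label{sec:concl}

For fixed $k$ and a fixed FDR level, choosing the support threshold from
the data costs a worst-case factor $\Theta(\log\log n)$ on the grid of
\cite{K}. On sparse configurations it costs $\Theta(\sqrt{\log n})$ over
the whole Poisson range, and no other procedure can improve the exponent
$1/2$. The lower bounds come from classes of items that take turns in
dominating the expected count, together with dependence that no set of
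$k$ items reveals.

Three gaps remain. Without sparsity, we know only that the multiplier for
the whole Poisson range lies between $\Omega(\sqrt{\log n})$ and
$O(\log n)$. For unrestricted thresholds, our bounds differ by a factor
$\log\log n$. Finally, our upper bounds treat the item frequencies as
known. All the results are asymptotic with unoptimized constants, and we
have not measured their effect on benchmark datasets.

\begin{thebibliography}{99}

\bibitem{BH95} Y.~Benjamini and Y.~Hochberg. Controlling the false
discovery rate: a practical and powerful approach to multiple testing.
\emph{J. Roy. Statist. Soc. B}, 57:289--300, 1995.

\bibitem{BY01} Y.~Benjamini and D.~Yekutieli. The control of the false
discovery rate in multiple testing under dependency. \emph{Ann.
Statist.}, 29:1165--1188, 2001.

\bibitem{BDR} G.~Blanchard, S.~Delattre, and E.~Roquain. Testing over a
continuum of null hypotheses with false discovery rate control.
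\emph{Bernoulli}, 20:304--333, 2014.

\bibitem{Dob} E.~Dobriban. The Benjamini--Hochberg procedure can fail to
control the FDR for correlated two-sided Gaussian tests.
arXiv:2607.12208, 2026.

\bibitem{DDR} S.~D\"ohler, G.~Durand, and E.~Roquain. Improving the
Benjamini--Hochberg procedure for discrete tests. arXiv:1706.08250, 2017.

\bibitem{GR} W.~Guo and M.~B. Rao. On control of the false discovery rate
under no assumption of dependency. \emph{J. Statist. Plann. Inference},
138:3176--3188, 2008.

\bibitem{HW} W.~H\"am\"al\"ainen and G.~I. Webb. A tutorial on
statistically sound pattern discovery. arXiv:1709.03904, 2017.

\bibitem{HPG} S.~Hanhij\"arvi, K.~Puolam\"aki, and G.~C. Garriga.
Multiple hypothesis testing in pattern discovery. arXiv:0906.5263, 2009.

\bibitem{Heyse} J.~F. Heyse. A false discovery rate procedure for
categorical data. In \emph{Recent Advances in Biostatistics}. World
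Scientific, 2011.

\bibitem{JP} K.~Joag-Dev and F.~Proschan. Negative association of random
variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

\bibitem{JS} K.~Jogdeo and S.~M. Samuels. Monotone convergence of
binomial probabilities and a generalization of Ramanujan's equation.
\emph{Ann. Math. Statist.}, 39:1191--1195, 1968.

\bibitem{K} A.~Kirsch, M.~Mitzenmacher, A.~Pietracaprina, G.~Pucci,
E.~Upfal, and F.~Vandin. An efficient rigorous approach for identifying
statistically significant frequent itemsets. \emph{J. ACM}, 59(3), 2012.
Theorem numbers refer to arXiv:1002.1104.

\bibitem{Lei} L.~Lei. How much can Gaussian dependence inflate the
Benjamini--Hochberg procedure's FDR? arXiv:2607.14812, 2026.

\bibitem{LZW} G.~Liu, H.~Zhang, and L.~Wong. Controlling false positives
in association rule mining. arXiv:1110.6652, 2011.

\bibitem{NW} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J.
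Comput. System Sci.}, 49:149--167, 1994.

\bibitem{RV} M.~Riondato and F.~Vandin. Finding the true frequent
itemsets. arXiv:1301.1218, 2013.

\bibitem{RW} E.~Roquain and M.~A. van de Wiel. Optimal weighting for
false discovery rate control. \emph{Electron. J. Statist.}, 3:678--711,
2009.

\bibitem{Sht} Yu.~M. Shtarkov. Universal sequential coding of single
messages. \emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{Spo} V.~G. Spokoiny. Adaptive hypothesis testing using wavelets.
\emph{Ann. Statist.}, 24:2477--2498, 1996.

\bibitem{Su} W.~J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

\end{thebibliography}

\end{document}
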